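# Sharp Logarithmic Regret for Multi-Warehouse Multi-Store Systems with Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Warehouses that cannot be restocked must ration inventory across stores while learning demand from sales. For one warehouse, Lyu (2026a) obtained $O(\log T)$ regret with a policy tuned to known support endpoints and density bounds. For several warehouses, the best guarantee we know of is $\widetilde O(\sqrt T)$. We introduce Probe-and-Replay Re-solving (PRR), whose only information about demand is an upper bound. Its regret is $O(\log T)$ on every warehouse–store network, uniformly in the initial stocks and without a nondegeneracy condition. Under strict complementarity, which holds generically, its regret is $(\Lambda_{\rm res}+\Lambda_{\rm lrn}+o(1))\log T$ for two explicit constants. The first is the exact loss of the optimal policy that knows the demand law. The second is the price of learning, and no policy can lower it in the local minimax sense, even with uncensored data.

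## 1. Introduction

In a multi-warehouse multi-store (MWMS) system, each warehouse receives stock once and ships it to stores over a selling season. The model goes back to the one-warehouse (OWMS) system of Jackson (1988). When demand is unknown, the manager must estimate store quantiles and warehouse scarcity prices from sales, which reveal demand only up to the stock on the shelf.

Lyu (2026a) recently lowered the regret for OWMS from square-root to logarithmic order. That theorem covers one warehouse, requires the exact support endpoints and valid density bounds, and leaves the coefficient of $\log T$ unspecified. This paper removes the first two restrictions and determines the best possible coefficient.

Our policy spends the first half of the season learning. In a vanishing fraction of periods it stocks slightly above its target, and these probes recover the uncensored empirical distribution to first order. In the second half it re-solves a fluid program, reusing its earlier estimates in reverse order.

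### 1.1 Contributions

1. **Logarithmic regret on every network.** Theorem 4.1 gives $O(\log T)$ regret for any number of warehouses and all initial stocks, including degenerate ones. The policy uses no density bounds and no exact endpoints. With one warehouse, this gives the guarantee of Lyu (2026a, Theorem 4.1) from less information.

2. **Exact coefficients.** Theorem 4.3 computes the leading term of the regret, both for PRR and for the optimal policy that knows the demand law. With one warehouse, it covers all but at most $N$ positive inventory rates, where $N$ is the number of stores.

3. **A matching lower bound.** Theorem 4.4 shows that the coefficient attained by PRR is optimal, even among policies that observe lost sales. Censoring therefore costs nothing at leading order.

### 1.2 Related Literature

**Re-solving with nonreplenishable resources.** Jasin (2014) spreads each consumption error over the remaining periods, and our ledger uses this idea. Wang and Wang (2022) prove a logarithmic fluid gap in pricing. For online linear programming, Li and Ye (2022), Bray (2025) and Lyu (2026b) obtain logarithmic or nearly logarithmic regret under nondegeneracy. Those models have neither censoring nor store carryover.

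**Warehouse–store control and learning.** With known demand, Miao et al. (2022) develop Lagrangian policies, and Chao et al. (2025) make them adaptive and rate optimal. With censored demand, Bekci et al. (2023) obtain square-root-order regret for OWMS, and Miao et al. (2023) obtain $\widetilde O(NM^{3.5}\sqrt T)$ for $M$ warehouses. The closest work is Lyu (2026a). We adopt its cost accounting, its fluid benchmark, its division of regret into three gaps, and its drainage argument for excess inventory.

**Inventory learning and its limits.** Logarithmic regret for a single replenishable store is due to Huh and Rusmevichientong (2009), and Besbes and Muharremoglu (2013) show that this order is necessary. The latter paper and Huh et al. (2011) explore upward when an estimated quantile hits the censoring point, as our reset does. Lyu et al. (2025) use batching to control carryover. Exact logarithmic costs for stochastic approximation go back to Lai and Robbins (1979). Our lower bound combines the van Trees inequality (Gill and Levit 1995) with martingale prices in the spirit of Brown et al. (2010).

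**Organization.** Section 2 gives the model and Section 3 the policy. Section 4 states the results and proves the uniform bound. Section 5 derives the optimal coefficient, and Section 6 concludes. The lemmas are proved in the appendices.

**Notation.** We write $|\cdot|$ for the maximum norm and $\|Z\|_q=(\mathbb E|Z|^q)^{1/q}$. Moment bounds hold for every fixed $q\ge2$. Positive constants $c,C$ depend only on the network, the costs, the support and density bounds, and $q$. In Section 5 and Appendix B they may depend on the whole instance. Events indexed by $k$ are *negligible* if their probabilities are at most $Ck^{-q}$ for every $q$. The symbol $\mathbb E_t$ conditions on all demands before period $t$ and on any policy randomization.

## 2. Problem Formulation

Warehouses $j\in[M]$ are joined to stores $i\in[N]$ by a set of arcs, and every node lies on an arc. Expressions indexed by $ji$ range over arcs. Warehouse $j$ starts with $B_{j,1}=\gamma_jT$ units, and $I_{i,1}=0$. In period $t$ the manager ships $Q_{ji,t}\ge0$ before demand arrives, and

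$$
\begin{aligned}
Y_{i,t}&=I_{i,t}+\sum_jQ_{ji,t}, & S_{i,t}&=D_{i,t}\wedge Y_{i,t},\\
I_{i,t+1}&=Y_{i,t}-S_{i,t}, & B_{j,t+1}&=B_{j,t}-\sum_iQ_{ji,t}\ge0 .
\end{aligned}
$$

The manager sees the sales $S_t$ but not the demands $D_t$.

**Assumption 2.1.** The vectors $D_t$ are i.i.d. with a joint law $P$, which may couple the stores in any way. The marginal $F_i$ has support $[0,\bar d_i]$ and a continuous density with $0<\kappa_i\le f_i\le K_i$ there. The only information about $P$ given to a learning policy is a number $\bar d\ge\max_i\bar d_i$.

The unit costs are $k_{ji}$ for shipping, $h_i>0$ for store holding, $b_i$ for lost sales, and $w_j$ for stock left in a warehouse at the end. Stock left in store $i$ is credited at $c_i=\min_j(k_{ji}-w_j)$. Put

$$
a_i=b_i-c_i,\qquad g_{ji}=k_{ji}-w_j-c_i\ge0,\qquad p_i=\frac{h_i}{h_i+a_i},
$$

and assume $a_i>0$. Define

$$
m_i(y)=\mathbb E[D_i\wedge y],\qquad \ell_i(y)=h_iy+b_i\mathbb ED_i-(h_i+a_i)m_i(y),
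$$

and write $\ell(y)=\sum_i\ell_i(y_i)$. Total shipments into a store equal its total sales plus its final stock. The expected cost of a policy $\pi$ is therefore

$$
J_T^\pi=w\cdot B_1+\mathbb E\sum_{t=1}^T\big[\ell(Y_t)+g\cdot Q_t\big].
$$

For a flow $x\ge0$, write $s_i=\sum_jx_{ji}$ and $z_j=\sum_ix_{ji}$. The fluid value and the regret are

$$
v(r)=\min_{x,y\ge0}\{\ell(y)+g\cdot x:\ s_i=m_i(y_i),\ z\le r\},\qquad
R_T(\pi)=J_T^\pi-w\cdot B_1-Tv(\gamma).
$$

Let $J_T^*$ and $R_T^*$ be the infima over policies that know $P$. Lemma 5.2 includes the fact that $R_T^*\ge0$. For $M=1$, the model, the demand class and the regret are those of Lyu (2026a).

## 3. Probe-and-Replay Re-solving

The policy works with store prices $u\in\mathcal U=\prod_i[0,a_i]$. These induce warehouse prices, reduced costs and delivered prices:

$$
\lambda_j(u)=\max_i(u_i-g_{ji})^+,\qquad \rho_{ji}(u)=g_{ji}+\lambda_j(u)-u_i\ge0,\qquad \bar u_i=\min_j\{g_{ji}+\lambda_j(u)\}.
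$$

Both $\lambda(u)$ and $\bar u$ are 1-Lipschitz in $u$. For a flow with $z\le r$, define

$$
\Gamma(x,u;r)=\sum_{ji}\rho_{ji}(u)x_{ji}+\lambda(u)\cdot(r-z)=g\cdot x+r\cdot\lambda(u)-u\cdot s\ \ge0. \tag{3.1}
$$

Let $\chi_i(u_i)=(a_i-u_i)/(h_i+a_i-u_i)\le1-p_i$. Consider distribution functions $G_i$ supported on $[0,U_i]\subseteq[0,\bar d]$, and put $m_i^G(y)=\int_0^y(1-G_i)$. For $r\ge0$, a **plan** for $(G,r)$ is a triple $(y,x,u)$ with $y,x\ge0$, $z\le r$, $u\in\mathcal U$ and

$$
\Gamma(x,u;r)=0,\qquad u_i=a_i\wedge\bar u_i,\qquad s_i=m_i^G(y_i),\qquad G_i(y_i-)\le\chi_i(u_i)\le G_i(y_i). \tag{3.2}
$$

These conditions imply $y_i\le U_i$ and $p_iy_i\le s_i\le y_i$. A plan is **certified** if every store has $y_i<U_i$ or $u_i=a_i$.

**Lemma 3.1.** A plan always exists. If $G$ has finite support, one can be read from the primal and dual solutions of a linear program.

### 3.1 The Executable PRR Recursion

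PRR consists of successive *runs*. A new run starts whenever a warehouse is closed. Within a run, $T$ denotes its horizon and $\gamma T$ the initial stocks of its open warehouses. A store with no open supplier has target zero and is left out of all plans. Ties are broken by a fixed measurable rule.

**Batches.** Let $\bar k$ be the largest integer with $2\sum_{k\le\bar k}k^8\le T$. Put

$$
\nu_k=\sum_{k'\le k}(k')^8\quad(0\le k\le\bar k),\qquad \nu_{\bar k+1}=T-\nu_{\bar k},\qquad n_t=T-t+1.
$$

The run begins with *learning batches* $k=1,\dots,\bar k$. Batch $k$ has $k^8$ periods, and its first $k^6$ periods are *probes*. Then come *replay batches* $k=\bar k+1,\dots,1$, in that order. Replay batch $k$ consists of the periods with $\nu_{k-1}<n_t\le\nu_k$, and there are at most $2k^8$ of them.

**Algorithm 1 (one run of PRR).** Start a ledger at $\widehat B_1=\gamma T$. Let $U^0=0$, and let $\widehat F^0_i$ be the point mass at zero. In period $t$, do the following.

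1. **Closing test.** If $\min\{B_{j,t},\widehat B_{j,t}\}<N\bar d$ for some open $j$, close every such warehouse for good. Start a new run from the current physical state, discarding all data.

2. **Planning,** at the start of a batch.
   - In learning batch $k$, set $r=\gamma$ and compute a plan for $(\widehat F^{k-1},\gamma)$, with support bounds $U^{k-1}$. If it is certified, put $X^k=y$ and
   $$
   \bar X_i^k=\big(y_i+k^{-4}\mathbf 1\{\bar u_i\le a_i+k^{-4}\}\big)\wedge\bar d .
   $$
   Otherwise *reset*, by putting $X_i^k=\bar X_i^k=\bar d$. The target $X_t$ is $\bar X^k$ in probes and $X^k$ in the other periods.
   - In replay batch $k$, set $r=\widehat B_t/n_t$ and $\alpha(k)=\min\{\bar k,\lceil k^{11/10}\rceil\}$. Compute a plan for $(\widehat F^{\alpha(k)},r^+)$, and use the target $X_t=y$ throughout the batch.
   - In both cases, set the shares $\theta_{ji}=x_{ji}/s_i$. If $s_i=0$, give share one to an arc attaining $\bar u_i$.

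   We write $r_t,z_t,\theta_t$ for the values in force in period $t$.

3. **Inventory decision.** Raise store $i$ to $Y_{i,t}=\max\{I_{i,t},X_{i,t}\}$. Ship the whole order on an open arc with the smallest *balance* $\sum_{t'<t}(Q_{ji,t'}-\theta_{ji,t'}S_{i,t'})$.

4. **Ledger update.** Record $S^\circ_{i,t}=S_{i,t}\wedge X_{i,t}$, which equals $D_{i,t}\wedge X_{i,t}$. Set
$$
\xi_{j,t}=\sum_i\theta_{ji,t}S^\circ_{i,t}-z_{j,t},\qquad \widehat B_{t+1}=\widehat B_t-r_t-\xi_t . \tag{3.3}
$$

5. **Estimation,** at the end of learning batch $k$. For $0\le y<\bar X_i^k$, let
$$
\widetilde F_i^k(y)=\frac{\#\{t\text{ in the batch}:S^\circ_{i,t}\le y,\ S^\circ_{i,t}<X_i^k\}}{k^8}+\frac{\#\{t\text{ among its probes}:X_i^k\le S^\circ_{i,t}\le y\}}{k^6}.
$$
Pool the batches $k'$ with $\sqrt k\le k'\le k$. Put $U_i^k=\min_{k'}\bar X_i^{k'}$ and
$$
\widehat F_i^k(y)=1\wedge\frac{\sum_{k'}(k')^8\widetilde F_i^{k'}(y)}{\sum_{k'}(k')^8}\quad(0\le y<U_i^k),\qquad \widehat F_i^k(y)=1\quad(y\ge U_i^k).
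$$

Store levels never exceed $\bar d$, so the closing test makes every shipment feasible. The policy solves $O(MT^{1/9})$ linear programs.

### 3.2 Probe Design and Safeguards

After batch $k$, the statistical error is of order $k^{-9/2}$. A probe of height $k^{-4}$ is therefore high enough to cover the true target. The probes of one batch cost about $k^6k^{-8}$, which is summable. Stores that are clearly unprofitable are not probed, since their loss would be linear in the probe height.

With about $k^9$ periods left, the re-solved target has drifted by about $k^{-9/2}$. This can exceed the narrow range covered by the latest estimate. The older estimate indexed by $k^{11/10}$ covers a range of order $k^{-4.4}$ and has error of order $k^{-4.95}$. It is thus both wide enough and accurate enough.

Finally, (3.3) writes off any planned slack $r_t-z_t$. This keeps the ledger rate near $\gamma$ whether or not a warehouse constraint binds.

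## 4. Main Results and Regret Analysis

**Theorem 4.1.** Under Assumption 2.1, for every $T\ge2$ and every $\gamma\in\mathbb R_+^M$,

$$
0\le J_T^{\rm PRR}-J_T^*\le R_T({\rm PRR})\le C\log T .
$$

The constant depends only on the network, the costs, $\bar d$ and $(\kappa_i,K_i)_i$.

To state the sharp result, let $(y^*,x^*,u^*)$ be a plan for $(F,\gamma)$. Section 4.2 shows that $y^*$ and $u^*$ are unique. Write $\lambda^*=\lambda(u^*)$ and $\rho^*=\rho(u^*)$. An arc is *tight* if $\rho^*_{ji}=0$, and a store is *active* if $y_i^*>0$.

**Definition 4.2.** An instance is *regular* if all $\gamma_j>0$ and $x^*$ can be chosen so that $x^*_{ji}>0$ on every tight arc and $z_j^*<\gamma_j$ whenever $\lambda_j^*=0$.

This is strict complementarity. For $M=1$ it fails for at most $N$ positive values of $\gamma$. For any $M$ it holds for almost every $\gamma$, provided each $b_i$ avoids a finite set (Appendix B.4).

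At a regular instance, the tight arcs divide the warehouses and active stores into connected components. Let $\mathcal A$ be the set of *binding* components, those in which every warehouse has $\lambda_j^*>0$. For active $i$, put $\beta_i=1-F_i(y_i^*)$ and $f_i^*=f_i(y_i^*)$. For $A\in\mathcal A$, put

$$
H_A=\sum_{i\in A}\frac{\beta_i^3}{h_if_i^*},\qquad
S_A^*=\sum_{i\in A}\big(D_i\wedge y_i^*-m_i(y_i^*)\big),\qquad
Z_A^*=\sum_{i\in A}\frac{\beta_i}{f_i^*}\big(\mathbf 1\{D_i>y_i^*\}-\beta_i\big).
$$

The two coefficients are

$$
\Lambda_{\rm res}=\sum_{A\in\mathcal A}\frac{\operatorname{Var}S_A^*}{2H_A},\qquad
\Lambda_{\rm lrn}=\sum_{i\text{ active}}\frac{h_i(1-\beta_i)}{2f_i^*}+\sum_{A\in\mathcal A}\frac{\operatorname{Var}S_A^*-\operatorname{Var}Z_A^*}{2H_A}.
$$

**Theorem 4.3.** At every regular instance, as $T\to\infty$,

$$
\frac{R_T({\rm PRR})}{\log T}\to\Lambda_{\rm res}+\Lambda_{\rm lrn},\qquad
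\frac{R_T^*}{\log T}\to\Lambda_{\rm res},\qquad
\frac{J_T^{\rm PRR}-J_T^*}{\log T}\to\Lambda_{\rm lrn}.
$$

Call a law $P'$ *$\varepsilon$-close* to $P$ if:

- it satisfies Assumption 2.1 with the same marginal supports and is regular at $\gamma$;
- it is within $\varepsilon$ of $P$ in total variation;
- its marginal densities and its two coefficients are within $\varepsilon$ of those of $P$.

**Theorem 4.4.** Fix a regular instance and $\varepsilon>0$. There is a prior $\mu$ on $\varepsilon$-close laws such that every sequence of policies $\pi_T$ satisfies

$$
\liminf_{T\to\infty}\frac{\int R_T(\pi_T)\,d\mu}{\log T}\ge\Lambda_{\rm res}+\Lambda_{\rm lrn}-\varepsilon,\qquad
\liminf_{T\to\infty}\frac{\int(J_T^{\pi_T}-J_T^*)\,d\mu}{\log T}\ge\Lambda_{\rm lrn}-\varepsilon .
$$

This holds even if the policies know $\mu$ and observe all past demands.

For example, take one binding warehouse and $N$ identical stores with independent uniform demand on $[0,1]$. If $y$ is their common fluid level, then

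$$
\Lambda_{\rm res}=\frac{h\,(y^3/3-y^4/4)}{2(1-y)^3},\qquad \Lambda_{\rm lrn}=\Lambda_{\rm res}+\frac{(N-1)hy}{2}.
$$

### 4.1 High-Level Idea of Regret Analysis

Optimal flows need not be unique, and the arcs they use can change under tiny perturbations. The dual objective, however, is strongly concave in the store prices. This makes the loss of a certified plan quadratic in its input error, even at degenerate instances.

The learning gap is then $O(1/t)$ per ordinary period, and the re-solving gap is $O(1/n_t)$. The targets have bounded expected total variation, so the implementation gap is $O(1)$.

### 4.2 Analytical Setup in Price Space

We analyze one run, allowing any initial store inventories in $[0,\bar d]$. A run of horizon one has bounded regret, so assume $T\ge2$. Steps 2, 4 and 5 depend only on the demands. We therefore extend them, and the rule $Y_t=\max\{I_t,X_t\}$, through period $T$ by ignoring the closing test. The extension agrees with the actual run before the period $\sigma\le T+1$ in which the run ends.

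The derivative of $\ell_i(y)+u_im_i(y)$ is $(h_i+a_i-u_i)(F_i(y)-\chi_i(u_i))$. Its minimizer is $\phi_i(u_i)=F_i^{-1}(\chi_i(u_i))$, with $\phi_i(a_i)=0$. Let $\psi_i(u_i)$ be the minimum value, and let $\Psi=\sum_i\psi_i$. The density bounds and $1-\chi_i\ge p_i$ give

$$
-C\le\phi_i'\le-c,\qquad \phi_i\le\bar d-c,\qquad \psi_i'=m_i\circ\phi_i,\qquad \psi_i''=-\frac{(1-\chi_i)^3}{h_if_i(\phi_i)}\le-c. \tag{4.1}
$$

By (3.1), every fluid-feasible $(y,x)$ satisfies $\ell(y)+g\cdot x\ge\Psi(u)-r\cdot\lambda(u)$ for all $u\in\mathcal U$. Equality holds at a plan for $(F,r)$. Hence

$$
v(r)=\max_{u\in\mathcal U}\{\Psi(u)-r\cdot\lambda(u)\}.
$$

Since $\lambda_j$ is convex, the objective is strongly concave. Thus $u^*$ and $y^*=\phi(u^*)$ are unique.

For $n\ge0$ and $B\in\mathbb R^M$, put $V(n,B)=\max_u\{n\Psi(u)-B\cdot\lambda(u)\}$. This function is nonincreasing and Lipschitz in $B$. For $B\ge0$ it equals $nv(B/n)$, or zero if $n=0$. Strong concavity gives

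$$
n\Psi(u)-B\cdot\lambda(u)\le n\Psi(u^*)-B\cdot\lambda^*-cn|u-u^*|^2+M|B-n\gamma|\,|u-u^*|.
$$

As $\mathcal U$ is bounded, it follows that

$$
V(n,B)\le n\Psi(u^*)-B\cdot\lambda^*+C\Big(1+\frac{|B-n\gamma|^2}{n+1}\Big). \tag{4.2}
$$

Let $L_i(y)=\ell_i(y)+u_i^*m_i(y)-\psi_i(u_i^*)$ and $L=\sum_iL_i$. Then $0\le L(y)\le C|y-y^*|^2$. The *gap* of period $t$ is

$$
\Delta_t=L(X_t)+\sum_{ji}\rho^*_{ji}\theta_{ji,t}m_i(X_{i,t})+\lambda^*\cdot(r_t^+-z_t). \tag{4.3}
$$

Since $\lambda^*\cdot\gamma=\lambda^*\cdot z^*\le C$, we always have $0\le\Delta_t\le C(1+|r_t-\gamma|)$.

For inputs $(G,r)$ with support bounds $U$, define

$$
\epsilon=\max_i\sup_{0\le y<U_i}|G_i(y)-F_i(y)|,\qquad \eta=\epsilon+|r-\gamma|,
$$

where an empty supremum is zero. Define also the coverage margin

$$
\operatorname{mar}(U)=\min_i\max\{U_i-y_i^*,\ \bar u_i^*-a_i\}.
$$

**Lemma 4.5.** Let $(y,x,u)$ be a plan for $(G,r)$.

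(i) If it is certified, then $|u-u^*|+|y-y^*|\le C\eta$ and $\Gamma(x,u^*;r)+\Gamma(x^*,u;\gamma)\le C\eta^2$.

(ii) There is a constant $C$ such that $\operatorname{mar}(U)>C\eta$ implies that it is certified.

(iii) If it is certified and used in period $t$, then $\Delta_t\le C(\eta+\delta)^2$. Here $\delta=k^{-4}$ in a probe of batch $k$, and $\delta=0$ otherwise.

### 4.3 Step 1: Bounding the Learning Gap

Let $\epsilon_k$ be the value of $\epsilon$ for $\widehat F^k$. Let $\overline F^k_i$ be the empirical distribution of the uncensored demands in the pooled batches.

**Lemma 4.6.**

(i) We have $\big\|\sup_{y<U_i^k}|\widehat F_i^k(y)-\overline F_i^k(y)|\big\|_q\le Ck^{-5}$ and $\|\epsilon_k\|_q\le Ck^{-9/2}$.

(ii) The events $\{\operatorname{mar}(U^k)<k^{-4}/2\}$ and $\{\text{batch }k\text{ is a reset}\}$ are negligible.

Lemmas 4.5 and 4.6 give, in learning batch $k$,

$$
\mathbb E|X_t-y^*|\le Ck^{-4},\qquad
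\|\Delta_t\|_q\le\begin{cases}Ck^{-8}&\text{in probes},\\ Ck^{-9}&\text{otherwise.}\end{cases} \tag{4.4}
$$

### 4.4 Step 2: Bounding the Re-Solving Gap

Let $e_t=\widehat B_t-n_t\gamma$ and $\mathcal M=\max_{t\le T+1}|e_t|^2/(n_t+1)$.

**Lemma 4.7.** We have $\|e_t\|_q\le C\sqrt{n_t+1}$ and $\mathbb E\mathcal M\le C\sqrt{\log T}$.

Note that $\nu_k\asymp k^9$ and $k/2\le\alpha(k)\le2k^{11/10}$. The inputs of replay batch $k$ therefore satisfy $\|\eta\|_q\le Ck^{-9/2}$. Outside a negligible event, their margin is at least $ck^{-4.4}$. By Markov's inequality and Lemma 4.5(ii), the plan is certified outside a negligible event. Thus (4.4) also holds in replay batch $k$, which has no probes. Summing over both phases gives

$$
\sum_{t\le T}\mathbb E\Delta_t\le C\sum_{k\le\bar k+1}(k^{-1}+k^{-2})\le C\log T. \tag{4.5}
$$

### 4.5 Step 3: Bounding the Implementation Gap

**Lemma 4.8.** Let $\mathcal O=\sum_{t\le T}\sum_i(Y_{i,t}-X_{i,t})$. Then $\mathbb E\mathcal O\le C$, and pathwise

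$$
\sum_{t<\sigma}Q_{ji,t}\le\sum_{t<\sigma}\theta_{ji,t}S^\circ_{i,t}+\bar d+\mathcal O,\qquad
\widehat B_{j,\sigma}\le B_{j,\sigma}+N(\bar d+\mathcal O).
$$

**Proof of Theorem 4.1.** Let $R$ be the expectation of $\sum_t[\ell(Y_t)+g\cdot Q_t]$ over a run and all later runs, minus $V(T,\gamma T)$. For the first run, $R=R_T({\rm PRR})$. A store without suppliers contributes $\ell_i(0)$ per period to both $V$ and $\ell(X_t)$, so it matters only through $\mathcal O$.

For $t<\sigma$ we have $r_t\ge0$. Substituting $g_{ji}=\rho^*_{ji}-\lambda_j^*+u_i^*$ gives

$$
\mathbb E_t\Big[\ell(X_t)+\sum_{ji}g_{ji}\theta_{ji,t}S^\circ_{i,t}\Big]=\Delta_t+\Psi(u^*)-\lambda^*\cdot\mathbb E_t[\widehat B_t-\widehat B_{t+1}].
$$

The event $\{t<\sigma\}$ is known before $D_t$. Summing and applying Lemma 4.8,

$$
\mathbb E\sum_{t<\sigma}[\ell(Y_t)+g\cdot Q_t]\le Tv(\gamma)+\sum_{t\le T}\mathbb E\Delta_t-\mathbb E\big[n_\sigma\Psi(u^*)-\lambda^*\cdot\widehat B_\sigma\big]+C.
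$$

Let $B'$ be $B_\sigma$ with the closed warehouses set to zero. The closing rule and Lemma 4.8 give $\widehat B_{j,\sigma}-B_j'\le C(1+\mathcal O)$. Hence

$$
V(n_\sigma,B')\le V(n_\sigma,\widehat B_\sigma)+C(1+\mathcal O).
$$

The left side is the benchmark of the next run. Let $R'$ be the conditional regret of that run, with $R'=0$ if $\sigma=T+1$. By (4.2),

$$
R\le\sum_{t\le T}\mathbb E\Delta_t+C(1+\mathbb E\mathcal M)+\mathbb ER'. \tag{4.6}
$$

By (4.5) and Lemma 4.7, $R\le C\log T+\mathbb ER'$. Each restart closes a warehouse, and a run with no open warehouse has regret at most $C\,\mathbb E\mathcal O\le C$. Induction on the number of open warehouses proves the last inequality of the theorem. The other two follow from $0\le R_T^*\le R_T({\rm PRR})$. ∎

## 5. The Optimal Coefficient

Three lemmas give the sharp results. The first refines (4.4).

**Lemma 5.1.** Consider the first run at a regular instance.

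(i) In the non-probe periods of learning batch $k$, both $k^9\mathbb E\Delta_t$ and $k^9\mathbb EL(X_t)$ tend to $9\Lambda_{\rm lrn}$ as $k\to\infty$.

(ii) In replay batch $k$, we have $k^9\mathbb E\Delta_t\to9\Lambda_{\rm res}$ along every sequence with $k\to\infty$ and $\bar k/k\to\infty$.

The other two lemmas apply to all policies, including those that observe past demands. Write $\mathsf L_T(\pi)=\sum_{t\le T/2}\mathbb EL(Y_t)$, where $L$ is computed under the true law.

**Lemma 5.2.** At every instance, $R_T(\pi)\ge\mathsf L_T(\pi)\ge0$. At a regular instance, uniformly in $\pi$,

$$
R_T(\pi)-\mathsf L_T(\pi)\ge(\Lambda_{\rm res}-o(1))\log T .
$$

**Lemma 5.3.** Fix a regular instance and $\varepsilon>0$. There is a prior $\mu$ on a finite-dimensional affine family of $\varepsilon$-close laws such that all policy sequences satisfy

$$
\liminf_T\frac{\int\mathsf L_T(\pi_T)\,d\mu}{\log T}\ge\Lambda_{\rm lrn}-\varepsilon .
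$$

**Proof of Theorem 4.3.** We have $9\log\bar k=\log T+O(1)$. By (4.4), the probes contribute $O(1)$ to $\sum_t\mathbb E\Delta_t$. For fixed $J\ge2$, the batches with $k\le J$ or $k\ge\bar k/J$ contribute $O(\log J)$. Apply Lemma 5.1 to the remaining batches and let $J\to\infty$. This gives

$$
\sum_t\mathbb E\Delta_t=(\Lambda_{\rm res}+\Lambda_{\rm lrn}+o(1))\log T .
$$

If $\sigma\le T$, some warehouse has $\widehat B_{j,\sigma}\le C(1+\mathcal O)$. Then

$$
n_\sigma\gamma_j\le\sqrt{\mathcal M(n_\sigma+1)}+C(1+\mathcal O).
$$

Since $\gamma_j>0$, we get $n_\sigma\le C(1+\mathcal M+\mathcal O)$, so $\mathbb En_\sigma=O(\sqrt{\log T})$. The uniform bound for later runs gives $\mathbb ER'\le C\,\mathbb E\log(2+n_\sigma)=o(\log T)$. Now (4.6) proves the upper bound for PRR.

For the reverse inequality, note that $\Pr(\sigma\le T/2)\to0$. Since $L$ is Lipschitz,

$$
\mathsf L_T({\rm PRR})\ge\sum_{t\le\nu_{\bar k}}\mathbb E\big[L(X_t)\mathbf 1\{\sigma>T/2\}\big]-C\,\mathbb E\mathcal O .
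$$

By (4.4) and Cauchy–Schwarz, removing the indicator changes the sum by $o(\log T)$. Lemmas 5.1(i) and 5.2 give the first limit.

A policy that knows $P$ can run Algorithm 1 without probes, using $F$ for every estimate and $\bar d$ for every support bound. All its plans are certified and have $\epsilon=0$. Its gaps vanish in the learning phase by Lemma 4.5(iii), and the rest of the analysis is unchanged. Thus $R_T^*\le(\Lambda_{\rm res}+o(1))\log T$, which Lemma 5.2 matches. The third limit follows by subtraction. ∎

**Proof of Theorem 4.4.** We may assume $\varepsilon<\min_i\kappa_i$. Take the prior of Lemma 5.3 for $\varepsilon/3$. Lemma 5.2 and Fatou's lemma give

$$
\liminf_T\frac{\int(R_T-\mathsf L_T)(\pi_T)\,d\mu}{\log T}\ge\int\Lambda_{\rm res}(P')\,d\mu(P').
$$

Adding Lemma 5.3 proves the first claim.

The value $J_T^*$ is measurable on the family, being an infimum of continuous functions of the parameter. The laws share density bounds, so Theorem 4.1 gives $0\le R_T^*\le C\log T$ uniformly. By Theorem 4.3 and dominated convergence, $\int R_T^*\,d\mu/\log T\to\int\Lambda_{\rm res}(P')\,d\mu(P')$. Subtracting proves the second claim. ∎

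## 6. Conclusion

One policy attains logarithmic regret on every warehouse–store network, knowing only an upper bound on demand. At regular instances it also attains the optimal leading coefficient, which splits into a re-solving term and a learning term.

The exact coefficient at nonregular instances remains open, although Theorem 4.1 covers them. Unlike the first-order policy of Lyu (2026a), PRR solves linear programs. Its batch exponents were chosen to keep the proofs short, and we make no claim about its performance on short horizons.

## Appendix A. Technical Bounds for the Uniform Guarantee

### A.1 Proof of Lemma 3.1

Minimize $\sum_i[h_iy_i-(h_i+a_i)s_i]+g\cdot x$ over $x,y\ge0$, subject to $s_i\le m_i^G(y_i)$ and $z\le r$. This program is convex, and it is a linear program when $G$ has finite support. An optimum exists, and $h_i>0$ forces $s_i=m_i^G(y_i)$.

Removing a unit of flow costs at most $\max_i(h_i+a_i)$. The constraints $z\le r$ therefore have an exact linear penalty, and hence a Lagrange multiplier $\lambda\ge0$.

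Put $\hat u_i=\min_j(g_{ji}+\lambda_j)$ and $u_i=a_i\wedge\hat u_i$. The optimum minimizes the Lagrangian. It thus uses only arcs attaining $\hat u_i$, and $y_i$ minimizes $h_iy-(h_i+a_i-\hat u_i)m_i^G(y)$. If $\hat u_i>a_i$, then $y_i=0$ and $\chi_i(u_i)=0$. Otherwise the first-order condition applies. Both cases give the last condition in (3.2).

Finally, $\lambda(u)\le\lambda$, with equality at every warehouse that ships. This gives $\Gamma(x,u;r)=0$ and $u_i\le\bar u_i\le\hat u_i$, so $u_i=a_i\wedge\bar u_i$. ∎

### A.2 Proof of Lemma 4.5

For $y\in[0,\bar d]$ we have $|y-\phi_i(u_i)|\le C|F_i(y)-\chi_i(u_i)|$. On the support this follows from $f_i\ge\kappa_i$, and beyond it from $F_i-\chi_i\ge p_i$.

By (3.2), $F_i(y_i)\le\chi_i(u_i)+\epsilon$. If $y_i<U_i$, then also $F_i(y_i)\ge\chi_i(u_i)-\epsilon$. Therefore

$$
|y_i-(\phi_i(u_i)\wedge U_i)|\le C\epsilon,\qquad |s_i-m_i(y_i)|\le\bar d\epsilon . \tag{A.1}
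$$

For a certified plan, the same reasoning gives $|y_i-\phi_i(u_i)|\le C\epsilon$.

Both $\Gamma(x,u;r)$ and $\Gamma(x^*,u^*;\gamma)$ vanish. Using the second form of (3.1),

$$
0\le\Gamma(x,u^*;r)+\Gamma(x^*,u;\gamma)=(u-u^*)\cdot(s-s^*)+(r-\gamma)\cdot(\lambda^*-\lambda(u)). \tag{A.2}
$$

*Part (i).* Here $s_i=\psi_i'(u_i)+O(\epsilon)$. By (4.1), the right side of (A.2) is at most $-c|u-u^*|^2+C\eta|u-u^*|$. This bounds $|u-u^*|$ and both $\Gamma$ terms. The bound on $y$ follows because $\phi_i$ is Lipschitz.

*Part (ii).* Write $\varsigma=\operatorname{mar}(U)>0$. Call store $i$ *covered* if $U_i\ge y_i^*+\varsigma$. Any other store has $\bar u_i^*\ge a_i+\varsigma$. It therefore has $u_i^*=a_i$, $s_i^*=0$ and no tight arc.

Let $W$ be the largest $|u_i-u_i^*|$ among covered stores, or zero if there are none. Uncovered stores have $u_i\le u_i^*$, so $\lambda_j(u)\le\lambda_j^*+W$. A positive $\lambda_j^*$ is attained on a tight arc, so $\lambda_j(u)\ge\lambda_j^*-W$. Hence $|\bar u-\bar u^*|\le W$, and $|u-u^*|\le W$ by (3.2).

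Uncovered stores contribute nonpositive terms to $(u-u^*)\cdot(s-s^*)$. For a covered store, use (A.1), (4.1) and $m_i'\ge p_i$ on $[0,\phi_i(0)]$. Its term is at most

$$
-c\,|u_i-u_i^*|\min\{|u_i-u_i^*|,\varsigma\}+C\epsilon W .
$$

Thus (A.2) gives $\min\{W,\varsigma\}\le C\eta$. Suppose $\varsigma$ exceeds a large enough multiple of $\eta$. Then $W\le C\eta$. Covered stores have $y_i\le y_i^*+C\eta<U_i$, and the others have $\bar u_i>a_i$. The plan is certified.

*Part (iii).* Since $\theta_{ji}s_i=x_{ji}$,

$$
\Delta_t=L(X_t)+\Gamma(x,u^*;r)+\sum_{ji}\rho^*_{ji}\theta_{ji}\big(m_i(X_{i,t})-s_i\big).
$$

Part (i) bounds the first two terms. In the sum, $|m_i(X_{i,t})-s_i|\le\bar d\epsilon+\delta$, and a term vanishes unless $\theta_{ji}>0$ and $X_{i,t}>0$.

For such a term, either $x_{ji}>0$ and $\rho_{ji}(u)=0$, or $s_i=0$ and the store is being probed. In the second case $\rho_{ji}(u)=(\bar u_i-a_i)^+\le\delta$. In both cases $\rho^*_{ji}\le\delta+2|u-u^*|\le\delta+C\eta$. ∎

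### A.3 Proof of Lemma 4.6

Let $\mathbb P_n$ be the empirical measure of $n$ independent draws from a law $\mathbb P$ on the line. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that their distribution functions differ somewhere by more than $x$ with probability at most $2e^{-2nx^2}$. For a fixed interval $\mathcal I$, it implies

$$
\Big\|\sup_{\text{intervals }\mathcal I'\subseteq\mathcal I}|\mathbb P_n(\mathcal I')-\mathbb P(\mathcal I')|\Big\|_q\le C\Big(\sqrt{\mathbb P(\mathcal I)/n}+1/n\Big). \tag{A.3}
$$

To see this, condition on the number $n'$ of draws in $\mathcal I$ and apply the inequality to the conditional law. Then use the binomial moment bound $\|n'-n\mathbb P(\mathcal I)\|_q\le C(\sqrt{n\mathbb P(\mathcal I)}+1)$.

*Part (i).* Replacing $S^\circ$ by $D$ does not change either count in $\widetilde F_i^k$. Hence $\widetilde F_i^k(y)$ equals the uncensored empirical distribution of the batch when $y<X_i^k$. When $X_i^k\le y<\bar X_i^k$, the two differ by the probe frequency of $[X_i^k,y]$ minus its batch frequency.

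The interval $[X_i^k,\bar X_i^k)$ is fixed before the batch and has probability at most $K_ik^{-4}$. Apply (A.3) conditionally, with $n=k^6$ and $n=k^8$. The largest difference has $L^q$ norm at most $Ck^{-5}$.

Pooling gives the bound $C\sum(k')^3/\sum(k')^8\le Ck^{-5}$, and truncation at one cannot increase the error. The pool has $(1+o(1))k^9/9$ observations, so (A.3) also bounds $\epsilon_k$.

*Part (ii).* If batch $k$ is a reset, then $\operatorname{mar}(\bar X^k)\ge c$ by (4.1). Otherwise Lemma 4.5(i) applies. A probed store then has

$$
\bar X_i^k-y_i^*\ge\min\{c,\ k^{-4}-C\epsilon_{k-1}\},
$$

and an unprobed store has $\bar u_i^*-a_i\ge k^{-4}-C\epsilon_{k-1}$. By part (i) and Markov's inequality, $\{\operatorname{mar}(\bar X^k)<k^{-4}/2\}$ is negligible.

Since $\operatorname{mar}(U^k)=\min_{\sqrt k\le k'\le k}\operatorname{mar}(\bar X^{k'})$, a union bound proves the first claim. Lemma 4.5(ii) and part (i) prove the second. ∎

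### A.4 Proof of Lemma 4.7

We have $|\xi_t|\le N\bar d$ and $\mathbb E_t\xi_{j,t}=\sum_i\theta_{ji,t}(m_i(X_{i,t})-s_i)$. The second bound in (A.1) holds for all plans, certified or not. With Lemma 4.6, it shows that $\|\mathbb E_t\xi_t\|_q$ is at most:

- $Ck^{-4}$ in a probe of batch $k$;
- $Ck^{-9/2}$ in the other periods of learning batch $k$;
- $C\alpha(k)^{-9/2}$ in replay batch $k$.

These norms sum to at most $Ck^{7/2}$ over any batch with index $k$. The replay phase covers at least half the horizon, so they sum to at most $C\sqrt n$ over the last $n$ periods, for every $n$.

Let $\Xi_l$ be the largest $|\sum\xi_t|$ over intervals within the last $2^{l+1}$ periods. The maximal Azuma–Hoeffding inequality for the centered terms now gives $\|\Xi_l\|_q\le C2^{l/2}$.

Set $\underline n_t=\nu_{\bar k+1}$ in the learning phase and $\underline n_t=\nu_{k-1}$ in replay batch $k$. Since $e_{t+1}=e_t-(r_t-\gamma)-\xi_t$, induction over batches gives

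$$
e_t=-\sum_{t'<t}\min\{1,n_t/\underline n_{t'}\}\,\xi_{t'}, \tag{A.4}
$$

where $0/0=1$. The weights are nondecreasing in $t'$. They are at most $C(n_t+1)/n_{t'}$, because $\underline n_{t'}\ge cn_{t'}$ for $t'<T$.

Group the periods by $2^{l'}\le n_{t'}<2^{l'+1}$ and sum by parts within each group. For all $t$ with $2^l\le n_t+1<2^{l+1}$,

$$
|e_t|\le C\sum_{l'\ge l}2^{l-l'}\Xi_{l'} .
$$

The right side has $L^q$ norm at most $C2^{l/2}$, which proves the first claim. Taking $q=4$, we see that $\mathcal M$ is a maximum of $O(\log T)$ variables with bounded second moments. This proves the second claim. ∎

### A.5 Proof of Lemma 4.8

Each batch uses at most two targets. By (4.4),

$$
\mathbb E\sum_{t<T}|X_{t+1}-X_t|\le C\sum_kk^{-4}\le C.
$$

We now apply the drainage argument of Lyu (2026a). The excess $o_t=Y_{i,t}-X_{i,t}$ satisfies

$$
o_{t+1}\le o_t-(o_t\wedge D_{i,t})+|X_{t+1}-X_t| .
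$$

Taking expectations and summing gives $\sum_t\mathbb Em_i(o_t)\le C$. By concavity, $m_i(o)\ge o\,\mathbb ED_i/\bar d\ge o/(2K_i\bar d)$ on $[0,\bar d]$. Hence $\mathbb E\mathcal O\le C$.

The balances of store $i$ sum to $I_{i,t}-I_{i,1}$, so the smallest is at most $I_{i,t}$. After the shipment it is at most $Y_{i,t}\le\bar d$. Balances rise only through shipments, so none ever exceeds $\bar d$. Together with $S_{i,t}-S^\circ_{i,t}\le Y_{i,t}-X_{i,t}$, this proves the shipment bound.

Before $\sigma$ we have $z_t\le r_t$. The ledger of warehouse $j$ therefore falls by at least $\sum_i\theta_{ji,t}S^\circ_{i,t}$ in period $t$. Summing the shipment bound over $i$ proves the last claim. ∎

## Appendix B. Local Geometry and Remaining Proofs

In Sections B.1–B.3 the instance is regular and $x^*$ is as in Definition 4.2. A store is then active exactly when it has a tight arc. Write $r_A=\sum_{j\in A}r_j$, and similarly $\gamma_A$ and $\xi_{A,t}$. For $A\in\mathcal A$ we have $\sum_{i\in A}m_i(y_i^*)=\gamma_A$, and $0<u_i^*<a_i$ for all $i\in A$.

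For $\tau=(\tau_A)_{A\in\mathcal A}$, let $u^\tau$ add $\tau_A$ to the prices of the stores in $A$. Strict inequalities persist under small shifts. Thus, for small $\tau$, we have $u^\tau\in\mathcal U$, the tight arcs are unchanged, and

$$
\lambda_j(u^\tau)=\lambda_j^*+\tau_A\quad(j\in A\in\mathcal A),\qquad \lambda_j(u^\tau)=\lambda_j^*\quad\text{otherwise}. \tag{B.1}
$$

For an active store $i$ in component $A$, define

$$
\omega_i=L_i''(y_i^*)=\frac{h_if_i^*}{\beta_i},\qquad
\zeta_i=\frac{h_i}{\beta_i}\big(\mathbf 1\{D_i>y_i^*\}-\beta_i\big),\qquad
\varphi_i=\frac1{\omega_i}\Big(\zeta_i-\beta_i\frac{Z_A^*+S_A^*}{H_A}\Big).
$$

Here and below, terms containing $H_A$ are omitted when $A$ is not binding. We have $H_A=\sum_{i\in A}\beta_i^2/\omega_i$ and $Z_A^*=\sum_{i\in A}\beta_i\zeta_i/\omega_i$. Expanding the square gives

$$
\tfrac12\sum_{i\text{ active}}\omega_i\,\mathbb E\varphi_i^2=\Lambda_{\rm lrn}. \tag{B.2}
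$$

Each $\varphi_i$ is bounded, centered, and a sum of functions of single coordinates. Thus $\int\varphi_i\,dG$ is determined by the marginals $G$.

### B.1 Proof of Lemma 5.1

**Expansion of a plan.** Consider plans with $\operatorname{mar}(U)>0$, $\eta\to0$ and $\eta/\operatorname{mar}(U)\to0$. They are eventually certified, so Lemma 4.5 gives $\Gamma(x^*,u;\gamma)=O(\eta^2)$.

By regularity, $\rho_{ji}(u)=O(\eta^2)$ on tight arcs, and $\lambda_j(u)=O(\eta^2)$ when $\lambda_j^*=0$. Hence $u_i-u_i^*=\tau_A+O(\eta^2)$ on each component, where $\tau_A=0$ if $A$ is not binding.

For small $\eta$, the condition $\Gamma(x,u;r)=0$ forces $x$ to vanish on nontight arcs. It also forces $z_j=r_j$ when $\lambda_j^*>0$. In particular, inactive stores have $y_i=0$. Outside probes, therefore,

$$
\Delta_t=L(y)=\tfrac12\sum_{i\text{ active}}\omega_i(y_i-y_i^*)^2+o(\eta^2). \tag{B.3}
$$

Let $\varpi$ be the largest oscillation of $G_i-F_i$ on $|y-y_i^*|\le2C\eta$ over active stores, with $C$ from Lemma 4.5(i). We have $\chi_i'(u_i^*)=-\beta_i^2/h_i$. Linearizing the quantile condition in (3.2), and the equation $\sum_{i\in A}s_i=r_A$ for $A\in\mathcal A$, gives

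$$
\omega_i(y_i-y_i^*)=\int\zeta_i\,dG-\beta_i\tau_A+o(\eta)+O(\varpi),
$$

$$
\sum_{i\in A}\beta_i(y_i-y_i^*)+\int S_A^*\,dG=r_A-\gamma_A+O(\eta^2).
$$

Eliminating $\tau_A$,

$$
y_i-y_i^*=\int\varphi_i\,dG+\frac{\beta_i(r_A-\gamma_A)}{\omega_iH_A}+o(\eta)+O(\varpi). \tag{B.4}
$$

By Sections 4.3 and 4.4, the hypotheses of this expansion hold in probability as $k\to\infty$, in both phases.

**Part (i).** Here $r=\gamma$ and $G=\widehat F^{k-1}$. Lemma 4.6(i), together with (A.3) on $[y_i^*-k^{-4},y_i^*+k^{-4}]$, gives $\varpi=o_P(k^{-9/2})$.

The integral $\int\varphi_i\,dG$ involves each active marginal only up to its fluid level. By Lemma 4.6, it is within $O_P(k^{-5})$ of the mean of $\varphi_i(D_t)$ over the pooled periods. There are $(1+o(1))k^9/9$ such periods.

Substitute this into (B.3) and (B.4). The variables $k^9\Delta_t$ and $k^9L(X_t)$ are bounded in $L^2$ by (4.4), and so are the normalized squared sample means. We may therefore take expectations, and (B.2) gives the claim.

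**Part (ii).** Let $r^k$ be the rate in replay batch $k$. Since $\alpha(k)/k\to\infty$, both $\epsilon$ and $\varpi$ are $o_P(k^{-9/2})$. Also $r^k>0$ with probability tending to one. By (B.3), (B.4) and uniform integrability,

$$
\nu_k\mathbb E\Delta_t=\sum_{A\in\mathcal A}\frac{\nu_k\,\mathbb E(r_A^k-\gamma_A)^2}{2H_A}+o(1).
$$

Fix an integer $J\ge2$. By (A.4),

$$
r_A^k-\gamma_A=(r_A^{Jk}-\gamma_A)-\sum_{t:\ \nu_k<n_t\le\nu_{Jk}}\xi_{A,t}/\underline n_t .
$$

The first term has $L^2$ norm at most $C(Jk)^{-9/2}$. The conditional means in the sum contribute $o(k^{-9/2})$ in $L^2$, by the bounds in Section A.4.

In each of these periods, with probability tending to one uniformly, $\xi_{A,t}$ equals $\sum_{i\in A}D_{i,t}\wedge X_{i,t}$ minus a predictable term. Since $X_t\to y^*$ in probability and $\xi_t$ is bounded, its expected conditional variance tends uniformly to $\operatorname{Var}S_A^*$. The martingale part of the sum therefore has second moment

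$$
(\operatorname{Var}S_A^*+o(1))\,(\nu_k^{-1}-\nu_{Jk}^{-1}).
$$

Letting $J\to\infty$ gives $\nu_k\mathbb E(r_A^k-\gamma_A)^2\to\operatorname{Var}S_A^*$. Since $\nu_k\sim k^9/9$, the claim follows. ∎

### B.2 Proof of Lemma 5.2

We have $g_{ji}\ge u_i-\lambda_j(u)$. Each store receives at least what it sells, and warehouse $j$ ships at most $\gamma_jT$. Hence, on every path and for every $u\in\mathcal U$,

$$
\sum_tg\cdot Q_t\ge u\cdot\sum_tS_t-T\gamma\cdot\lambda(u).
$$

Let $(u_t)_{t\le T+1}$ be a $\mathcal U$-valued martingale, with $u_t$ determined before $D_t$ and $\mathbb E\lambda(u_{T+1})=\lambda^*$. Taking $u=u_{T+1}$ gives

$$
R_T(\pi)\ge\sum_t\mathbb E\big[\ell(Y_t)+u_t\cdot m(Y_t)-\Psi(u^*)+(u_{t+1}-u_t)\cdot S_t\big]. \tag{B.5}
$$

The choice $u_t\equiv u^*$ proves the first claim, and it does not use regularity.

For the second claim, fix a small $\varepsilon>0$ and then a large $n_0$. Take $u_t=u^{\tau_t}$, where $\tau_1=0$ and

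$$
\tau_{A,t+1}=\tau_{A,t}+\iota_t\frac{S_A^*(D_t)}{H_An_t},\qquad \iota_t=\mathbf 1\{t>T/2,\ n_t\ge n_0,\ |\tau_t|\le\varepsilon\}.
$$

Then $|\tau_t|\le2\varepsilon$, and (B.1) gives $\mathbb E\lambda(u_{T+1})=\lambda^*$. The terms of (B.5) with $t\le T/2$ sum to $\mathsf L_T(\pi)$.

Now let $t>T/2$. We have $\mathbb E\tau_t=0$ and $\mathbb E\tau_{A,t}^2\le\operatorname{Var}S_A^*/(H_A^2n_t)$. Chebyshev's inequality gives $\Pr(\iota_t=0)\le C_\varepsilon/n_t$.

Put $d_t=\max_i|(Y_{i,t}\wedge\bar d_i)-\phi_i(u_{i,t})|$. The function $\ell_i+u_{i,t}m_i$ is strongly convex on $[0,\bar d_i]$ and increasing beyond it. Thus

$$
\ell(Y_t)+u_t\cdot m(Y_t)\ge\Psi(u_t)+cd_t^2 .
$$

By (4.1), $\psi_i''$ is continuous and $\sum_{i\in A}\psi_i''(u_i^*)=-H_A$. Writing $o_\varepsilon(1)$ for a quantity that vanishes with $\varepsilon$, Taylor's formula gives

$$
\mathbb E\Psi(u_t)-\Psi(u^*)\ge-(\Lambda_{\rm res}+o_\varepsilon(1))/n_t .
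$$

Finally, $|S_{i,t}-(D_{i,t}\wedge y_i^*)|\le d_t+C\varepsilon$. Hence

$$
\mathbb E_t[(u_{t+1}-u_t)\cdot S_t]\ge\iota_t(2\Lambda_{\rm res}-C\varepsilon-Cd_t)/n_t .
$$

Since $cd_t^2-Cd_t/n_t\ge-C/n_t^2$, term $t$ of (B.5) is at least

$$
(\Lambda_{\rm res}-o_\varepsilon(1))/n_t-C_\varepsilon/n_t^2.
$$

No constant depends on $\pi$. Sum over $t>T/2$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

### B.3 Proof of Lemma 5.3

It suffices to prove the lemma for small $\varepsilon$, with every tolerance replaced by $O(\varepsilon)$. In this proof $\|\cdot\|$ is the Euclidean norm.

**The family.** Let $\Phi=(\sqrt{\omega_i}\varphi_i)_{i\text{ active}}$, so that $\mathbb E\|\Phi\|^2=2\Lambda_{\rm lrn}$. Tilting $P$ by $\Phi$ could make the marginal densities discontinuous, so we add a correction.

For each store, choose a continuous centered vector function $\Phi^{(i)}$ on $[0,\bar d_i]$ within $\varepsilon$ of $\mathbb E[\Phi\mid D_i]$ in $L^2(F_i)$. Let $P^\otimes$ be the product of the marginals, and set

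$$
\Upsilon=\frac{1-\varepsilon}{\varepsilon}\sum_i\big(\Phi^{(i)}(D_i)-\mathbb E[\Phi\mid D_i]\big),\qquad
P_\vartheta=(1-\varepsilon)(1+\vartheta\cdot\Phi)P+\varepsilon(1+\vartheta\cdot\Upsilon)P^\otimes .
$$

For small $\vartheta$, this is a probability law within $2\varepsilon$ of $P$ in total variation. Its marginal densities are $f_i\,(1+(1-\varepsilon)\vartheta\cdot\Phi^{(i)})$, which are continuous and positive. Its density with respect to $P_0$ is affine in $\vartheta$, with bounded coefficients.

We have $\int\|\Upsilon\|^2dP^\otimes\le N$. Revealing the mixture label can only increase the Fisher information $\mathcal I(\vartheta)$. Therefore

$$
\operatorname{tr}\mathcal I(0)\le2\Lambda_{\rm lrn}+N\varepsilon. \tag{B.6}
$$

**The target.** For each $A\in\mathcal A$, consider the equation

$$
\sum_{i\in A}m_i^\vartheta\big(\phi_i^\vartheta(u_i^*+\tau_A)\big)=\gamma_A.
$$

Its left side is $C^1$, with $\tau_A$-derivative $-H_A$ at the origin. The implicit function theorem gives a $C^1$ solution $\tau(\vartheta)$.

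Route the resulting small changes in sales along a spanning tree of each component. In a nonbinding component, absorb the net change at a warehouse with slack. By (B.1), this produces a plan for $P_\vartheta$ that satisfies Definition 4.2.

Thus, near zero, $P_\vartheta$ is regular with the same components and $y^*(\vartheta)$ is $C^1$. Its two coefficients are within $O(\varepsilon)$ of the original ones.

Let $\Theta_i(\vartheta)=\sqrt{\omega_i}\,y_i^*(\vartheta)$. Apply (B.4) to the marginals of $P_\vartheta$, for which $\eta=O(\|\vartheta\|)$ and $\varpi=O(\|\vartheta\|^2)$. This gives $\Theta(\vartheta)-\Theta(0)=\int\Phi\,dP_\vartheta+o(\|\vartheta\|)$. Hence

$$
\operatorname{div}\Theta(0)=(1-\varepsilon)\mathbb E\|\Phi\|^2+\varepsilon\int\Phi\cdot\Upsilon\,dP^\otimes=2\Lambda_{\rm lrn}+O(\varepsilon). \tag{B.7}
$$

**The bound.** Let $\mu$ have a smooth density with finite Fisher information of trace $\mathcal I_\mu$, supported in a small ball around zero. The multivariate van Trees inequality (Gill and Levit 1995) states that every estimator $\widehat\Theta$ based on $n$ observations satisfies

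$$
\int\mathbb E_\vartheta\|\widehat\Theta-\Theta(\vartheta)\|^2d\mu\ge\frac{\big(\int\operatorname{div}\Theta\,d\mu\big)^2}{n\int\operatorname{tr}\mathcal I\,d\mu+\mathcal I_\mu}.
$$

Choose a short interval around each active $y_i^*$. Shrink the ball so that this interval contains $y_i^*(\vartheta)$ and $(L_i^\vartheta)''\ge(1-\varepsilon)\omega_i$ on it. Let $\widehat\Theta_i$ be $\sqrt{\omega_i}$ times the projection of $Y_{i,t}$ onto the interval. Convexity gives

$$
L^\vartheta(Y_t)\ge\tfrac12(1-\varepsilon)\|\widehat\Theta-\Theta(\vartheta)\|^2 .
$$

Given the policy's randomization, $Y_t$ is a function of $t-1$ demand vectors. By continuity, (B.6) and (B.7) hold throughout a small enough ball, up to a further error $\varepsilon$. Therefore

$$
\int\mathbb E_\vartheta L^\vartheta(Y_t)\,d\mu\ge\frac{\Lambda_{\rm lrn}-O(\varepsilon)}{t+C_\varepsilon}.
$$

Summing over $t\le T/2$ completes the proof. ∎

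### B.4 Regular Instances Are Generic

For $M=1$ we have $u_i^*=a_i\wedge\lambda^*$. Regularity can fail only if $\gamma=\sum_i\psi_i'(a_i\wedge\lambda)$ for some $\lambda\in\{0,a_1,\dots,a_N\}$. The largest $a_i$ gives $\gamma=0$, which leaves at most $N$ positive values.

For general $M$ and positive $\gamma$, add a dummy store of price zero that receives all warehouse slack at no cost. Regularity then says that every tight arc carries flow. Choose an optimal flow with maximal support. An unused tight arc must join two different components of that support, since otherwise flow could be pushed around a cycle.

Fix the support pattern and such an arc. There are three kinds of component:

- In the dummy's component, the prices are determined by $g$.
- An isolated store has price $a_i$.
- In any other component $A$, the prices are determined by $g$ up to a common shift, and $\gamma_A$ is a strictly decreasing function of that shift.

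If the arc joins components of the first two kinds, then $a_i$ lies in a finite set determined by $g$. Otherwise, tightness determines some $\gamma_A$ from the coordinates of $\gamma$ outside $A$, which confines $\gamma$ to a null set. There are finitely many patterns and arcs, so the claim follows. ∎
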